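# The Price of Relevant Variables: Nearly Tight Conditional Bounds for Most Frugal Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Most Frugal Explanation (MFE) heuristic marginalizes over a few 'relevant' intermediate variables of a Bayesian network and samples the others. It has been argued to be fixed-parameter tractable when treewidth, cardinality and the number of relevant variables are small and the samples largely agree. We show that this is false unless the W-hierarchy collapses (in the randomized sense, for randomized algorithms). The problem is W[SAT]-hard in the treewidth, even with binary variables, a single relevant variable and complete agreement. We then determine the cost of relevant variables almost exactly. Consider binary networks with $r\ge1$ relevant variables and treewidth $t$ on the explanation variables. For fixed $r$ and $t$, one sample can be processed exactly in time $L^{(2^r-1)(t+5)+O(1)}$, where $L$ is the input length. Under the Strong Exponential Time Hypothesis, the exponent cannot be brought below $(2^r-1)(t-1)$ for any $t\ge3$. In the worst case, an additional relevant variable thus roughly doubles the *exponent* of the running time.

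*Keywords:* Bayesian Abduction, Most Frugal Explanation, Treewidth, Parameterized Complexity, Fine-Grained Complexity

## 1. Introduction

To explain observations in a Bayesian network, one commonly asks for the assignment to the explanation variables with the largest posterior probability. This is the MAP problem. Because all intermediate variables must be summed out, it remains NP-hard at bounded treewidth and cardinality [3, 18]. Kwisthout [11] proposed to sum over only a small set $\mathbf I^+$ of relevant variables. Each assignment to the other intermediate variables then votes for its best explanation, and the winner is the Most Frugal Explanation.

The case for this heuristic rests on two claims. The first is that few samples are needed when most votes agree. The second is that a vote can be computed in time $O(c^t\cdot c^{|\mathbf I^+|}\cdot n)$ in a network with $n$ variables, cardinality $c$ and treewidth $t$ [11, Section 3.3]. In this paper we examine the second claim and ask what the best possible bound is.

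Earlier results leave this open. The hardness proofs for MAP at bounded treewidth [3, 18] need unboundedly many joint values of the intermediate variables. The lower bounds for large treewidth [12] are compatible with a running time that is exponential only in $t$. The approximation scheme of de Campos [3] returns an explanation of nearly optimal probability, which need not be the one that receives the vote.

Let $K$ be the number of joint values of the relevant variables. We prove the following.

1. **One relevant variable suffices for hardness.** MFE is W[SAT]-hard in the treewidth, even for binary networks with $K=2$ and a unanimous vote (Theorem 5).
2. **The exponent must grow with all three parameters.** Assume the Strong Exponential Time Hypothesis, and fix $t\ge3$, a power of two $c\ge2$, and $K=c^r$ with $r\ge1$. Then no algorithm has an exponent below $(K-1)(t-1)\log c$ (Theorem 6).
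3. **This exponent is nearly attained.** For all fixed $c$, $t$ and $K\ge2$, a vote can be computed exactly in polynomial time, with exponent $(K-1)((t+1)\log c+4)+O(1)$ (Theorem 10).

The ratio of the two exponents tends to one as $t$ grows, uniformly in $c$ and $K$. All three results also apply to MAP with few intermediate variables. As far as we know, neither the hardness for bounded $K$ nor the polynomial bound for arbitrary fixed $c$, $t$ and $K$ has been proved before.

Our methods come from parametric optimization. The idea of maximizing a convex function by listing the optima of linear ones is well established [16, 17]. Divide-and-conquer bounds on the number of these optima are known for one parameter [6, 9], and quasi-polynomial bounds are known for shortest paths with several parameters [2]. Recursive constructions with very many optima are due to Carstensen [4] and Mulmuley and Shah [15]; see also [8]. We borrow their use of digits on widely separated scales. Those constructions bound the number of optima from below, whereas we need a single optimum to be hard to find. Related convex maximization problems are W[1]-hard in the dimension [7], but in Theorem 5 the dimension is two.

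Section 2 introduces the necessary notions. Section 3 proves the lower bounds. Section 4 gives the algorithm and discusses an extra assumption that restores fixed-parameter tractability. Section 5 concludes.

## 2. Preliminaries

### 2.1. Bayesian networks and frugal explanations

A Bayesian network $\mathcal B$ consists of a directed acyclic graph on $n$ variables and a conditional probability table for each variable. The joint distribution is the product of the tables. Tables are listed explicitly, with rational entries written in binary, and $L$ denotes the total input length. We write $\Omega(\mathbf X)$ for the set of joint values of $\mathbf X$, and $\log$ for the binary logarithm.

The variables are partitioned into evidence variables $\mathbf E$ with observed value $\mathbf e$, explanation variables $\mathbf H$, relevant variables $\mathbf I^+$ and irrelevant variables $\mathbf I^-$. A *vote* of $\mathbf i\in\Omega(\mathbf I^-)$ is an assignment $\mathbf h$ that maximizes

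$$\Pr(\mathbf h,\mathbf i,\mathbf e)=\sum_{\mathbf y\in\Omega(\mathbf I^+)}\Pr(\mathbf h,\mathbf y,\mathbf i,\mathbf e).$$

We study the situation for which the heuristic was designed.

**Decisive MFE**
**Instance:** A network partitioned as above, such that some $\mathbf h^*$ is the unique vote of at least two thirds of the assignments $\mathbf i$.
**Output:** The explanation $\mathbf h^*$.

An instance is *unanimous* if $\mathbf h^*$ is the unique vote of every $\mathbf i$. Its decisiveness in the sense of [11] is then 1. Our hard instances have $\mathbf I^-=\varnothing$ and a unique vote, so they are unanimous. For them, the decision variant of MFE in [11] asks whether $\Pr(\mathbf h,\mathbf e)>q$ for some $\mathbf h$.

Throughout, $c$ bounds the cardinality of the variables, and

$$r=|\mathbf I^+|,\qquad K=|\Omega(\mathbf I^+)|,\qquad J=K-1.$$

The *moral graph* joins two variables if they occur in a common table. We let $t$ bound the treewidth of its subgraph induced by $\mathbf H$. This treewidth is at most that of the whole moral graph, so our upper bound holds for either notion. In our hard instances the whole moral graph has treewidth at most $t+r+1$.

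### 2.2. Summing and maximizing

If $\mathbf y$ is fixed, max-product elimination finds the best $\mathbf h$ with $O(nc^{t+1})$ operations. The bound in [11] is obtained by charging a factor $K$ for the sum over $\mathbf y$. However, solving the $K$ separate problems does not solve their sum.

**Example 1.** Let $Y$ be a uniformly distributed binary relevant variable. Let its child $H$ have distribution $(0.55,0.40,0.05)$ if $Y=0$ and $(0.05,0.40,0.55)$ if $Y=1$. The marginal distribution of $H$ is $(0.3,0.4,0.3)$. The vote goes to the middle value, which is optimal for neither value of $Y$.

One may instead sum out $Y$ first. That creates a table over all its neighbors in the moral graph, and their number is not bounded in terms of the treewidth.

### 2.3. Complexity theory

A parameterized problem is in FPT if it can be solved in time $f(\kappa)L^{O(1)}$, where $\kappa$ is the parameter and $f$ is computable. The class W[SAT] contains W[1], W[2], and all further levels of the W-hierarchy. The following problem is complete for it [5].

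**Weighted Satisfiability**
**Instance:** A Boolean formula $\psi$ and an integer parameter $\kappa$.
**Question:** Does $\psi$ have a satisfying assignment with exactly $\kappa$ true variables?

Formulas use negation and binary conjunction and disjunction. The Strong Exponential Time Hypothesis (SETH) [10] states that for every $\eta>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. Its randomized version states the same for bounded-error algorithms.

## 3. Lower Bounds

A formula becomes a tree, and hence easy to satisfy, if every occurrence of a variable may take its own value. We will use the relevant variables to force these occurrences to agree, without adding edges between them.

The mechanism is as follows. If $A$ and $Q$ are sums of local terms, one binary relevant variable can produce the quantity

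$$\tfrac12e^{\varepsilon A-\varepsilon^2Q/2}+\tfrac12e^{-\varepsilon A-\varepsilon^2Q/2}\approx1-\tfrac{\varepsilon^2}{2}(Q-A^2).$$

The square $A^2$ couples distant parts of the network. We first construct $A$ and $Q$ on a forest so that $Q-A^2$ detects disagreement.

### 3.1. Enforcing agreement

A *tree of order $j$* has a root at *level $j$*, whose children are the roots of trees of orders $1,\dots,j-1$. It has $2^{j-1}$ nodes, and each node has exactly one child at each lower level.

Consider a forest of such trees with at most $m$ nodes, whose levels are exactly $1,\dots,k$. A *labeling* gives each node $v$ a digit $x_v\in\{0,\dots,D-1\}$. It is *consistent* if nodes at the same level have the same digit. Put $\beta=16mD$. For a node $v$ at level $j$, define

$$z_v=x_v\beta^{-j},\qquad w_v=\frac1{\text{number of nodes at level }j}.$$

The weights at each level sum to one. Let

$$A=\sum_vw_vz_v,\qquad Q=\sum_vw_vz_v\Big(z_v+2\sum_{u\text{ child of }v}z_u\Big).$$

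Since $\sum_{j\ge1}D\beta^{-j}\le1/8$, both $A$ and $Q$ lie in $[0,1]$.

**Example 2.** Take a tree of order 2, with root $v$ and child $u$, and a separate node $u'$ at level 1. Then

$$Q-A^2=\tfrac14(z_u-z_{u'})^2+z_v(z_u-z_{u'}).$$

This vanishes if $x_u=x_{u'}$. Otherwise it is positive, because $z_v$ lies on a much smaller scale than $z_u-z_{u'}$.

**Lemma 3.** *A consistent labeling has $Q-A^2=0$. Every other labeling has $Q-A^2\ge\delta$, where $\delta=\beta^{-2k}/(8m)$.*

*Proof.* Suppose that at each level $i<j$ all nodes have the same value $z_i$, and put $X=\sum_{i<j}z_i$. These levels contribute $X$ to $A$. To $Q$ they contribute

$$\sum_{i<j}z_i\Big(z_i+2\sum_{i'<i}z_{i'}\Big)=X^2.$$

Taking $j=k+1$ proves the first claim.

For the second, let $j$ be the lowest level at which two digits differ, and put $\mu=A-X$. Every node at level at least $j$ has children below level $j$ whose values sum to $X$. These children therefore contribute a further $2X\mu$ to $Q$.

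For a node $v$ above level $j$, let $u(v)$ be its child at level $j$. Dropping nonnegative terms from $Q$ gives

$$Q-A^2\ge\sum_{u\text{ at level }j}w_uz_u^2+2\sum_{v\text{ above level }j}w_vz_vz_{u(v)}-\mu^2.$$

Since $\mu$ is the sum of $w_vz_v$ over levels $j,\dots,k$, the right-hand side equals

$$\sum_{u\text{ at level }j}w_u(z_u-\mu)^2+2\sum_{v\text{ above level }j}w_vz_v\,(z_{u(v)}-\mu).\tag{1}$$

Let $\Delta$ be the maximum of $|z_u-\mu|$ over level $j$. Two digits at this level differ, so $\Delta\ge\beta^{-j}/2$. The first sum in (1) is at least $\Delta^2/m$. Moreover,

$$\sum_{v\text{ above level }j}w_vz_v\le2D\beta^{-j-1}=\frac{\beta^{-j}}{8m}\le\frac{\Delta}{4m}.$$

Hence (1) is at least $\Delta^2/m-\Delta^2/(2m)\ge\delta$. □

### 3.2. From formulas to networks

Let $c\ge2$ be a power of two, and let $t\ge2$ and $r,k\ge1$. Put

$$K=c^r,\qquad J=K-1,\qquad b=(t-1)\log c,\qquad D=2^b.$$

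Let $\phi$ be a formula of size $s$ in which exactly $\nu=Jkb$ variables occur. We construct a network $\mathcal B_\phi$ in five steps.

**Forests.** Divide the variables of $\phi$ into $J$ groups, each consisting of $k$ blocks of $b$ variables. For every occurrence of a variable from block $j$ of group $g$, add a separate tree of order $j$ to the forest of group $g$. Let $m\le s2^{k-1}$ be the total number of nodes.

Define $A_g$ and $Q_g$ for each group as in Section 3.1, using this $m$. We read a digit at level $j$ as a truth assignment to block $j$. Labelings that are consistent in every group then correspond bijectively to truth assignments for $\phi$.

**Relevant variables.** The set $\mathbf I^+$ consists of $r$ uniformly distributed roots with $c$ values each. View their joint value $\mathbf y$ as a string of $\log K$ bits. Index the groups by the nonzero strings $g$ of this length, and put $\chi_g(\mathbf y)=(-1)^{g\cdot\mathbf y}$. Under the uniform distribution, these $J$ functions have mean zero and are orthonormal.

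**Digits.** Each digit is stored in a *register* of $t-1$ variables with $\log c$ bits each. The variables in the register of a tree root are independent and uniformly distributed.

We need to evaluate a term that depends on the digits of both a node $v$ and its child $u$. Putting both registers in one table would double the treewidth. Instead, we transform one register into the other, one variable at a time.

Let $\gamma_1,\dots,\gamma_D$ be a Gray code ending in $\gamma_D=0$. That is, it lists all $b$-bit strings, and consecutive strings differ in one bit. For the edge from $v$ to $u$, introduce binary variables $F_1,\dots,F_D$, and let $F_0$ be the constant 0. Set

$$\Pr(F_i=1\mid F_{i-1}=1)=1,\qquad\Pr(F_i=1\mid F_{i-1}=0)=\frac1{D-i+1}.$$

This sequence switches from 0 to 1 exactly once, at a uniformly distributed step. Let $R_1$ be the register of $v$, and define

$$R_{i+1}=R_i\oplus F_i\cdot(\gamma_i\oplus\gamma_{i+1})\qquad(1\le i<D).$$

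Each update introduces one new deterministic variable, which replaces the variable containing the affected bit. The other variables of $R_i$ are reused. The register of $u$ is $R_D$.

If the switch occurs at step $i$, then $R_i$ still holds $x_v$, and $x_u=x_v\oplus\gamma_i$. This has two consequences. First, $x_u$ is uniformly distributed given $x_v$. Second, a table over $R_i,F_{i-1},F_i$ can recognize the switch and compute both digits.

**The formula.** For each occurrence of a variable, add a binary variable that copies the appropriate bit from the root of its own tree. For each logical operator, add a deterministic variable with the corresponding truth table, as in [11]. Call the output $V_\phi$.

The set $\mathbf H$ consists of all variables introduced so far except $\mathbf I^+$. Its assignments of positive prior probability correspond bijectively to labelings, and each has prior probability $D^{-m}$.

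To break ties, let $P_0,\dots,P_{\nu-1}$ be one occurrence variable for each variable of $\phi$, and let $P_\nu=V_\phi$. The *priority* of a labeling is

$$\rho=\sum_{i=0}^{\nu}2^iP_i<T,\qquad\text{where }T=2^{\nu+1}.$$

**Evidence.** Put

$$\varepsilon=\frac{\delta}{64TJ^3},\qquad\tau=\frac{\varepsilon^2\delta}{4T}.$$

For a node $u$ of group $g$ with parent $v$, define

$$\theta_u=\tfrac12\exp\Big(\varepsilon\chi_g(\mathbf y)w_uz_u-\tfrac{\varepsilon^2}{2}\big(w_uz_u^2+2w_vz_vz_u\big)\Big).$$

If $u$ is a root, omit the term involving $v$. We add the following binary variables, all observed to be true.

- For each tree root $u$, a child of its register and of $\mathbf I^+$. It is true with probability $\theta_u$.
- For each edge from $v$ to $u$ and each step $i$, a child of $R_i$, $F_{i-1}$, $F_i$ and $\mathbf I^+$. It is true with probability $\theta_u$ if $(F_{i-1},F_i)=(0,1)$, and with probability 1 otherwise.
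- For each $P_i$, a child that is true with probability $\tfrac12\exp(\tau2^iP_i)$.

The probabilities defined by exponentials all lie in $[1/4,3/4]$. We round each to a rational number, changing its natural logarithm by at most $\tau/(8(m+\nu+1))$. Finally, we set $\mathbf I^-=\varnothing$.

**Lemma 4.** *The network $\mathcal B_\phi$ and a rational threshold $q$ can be computed in time $c^{O(t+r)}2^ks^{O(1)}$, such that:*

1. *the moral graph has treewidth at most $t+r+1$, and its subgraph on $\mathbf H$ has treewidth at most $t$;*
2. *$\Pr(\mathbf h,\mathbf e)$ has a unique maximizer $\mathbf h^*$;*
3. *$\phi$ is satisfiable if and only if $V_\phi$ is true in $\mathbf h^*$, which holds if and only if $\Pr(\mathbf h^*,\mathbf e)>q$.*

*Proof.* The network has $O(sD2^k)$ variables, and each table has $c^{O(t+r)}$ entries. Since $\nu\le s$, the required precision is $s^{O(1)}$ bits per entry. This gives the time bound for the network. The threshold is treated below.

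For (1), take one bag for the register of each forest node. Along each forest edge, insert the path of bags

$$R_1\cup\{F_1\},\quad R_1\cup R_2\cup\{F_1\},\quad R_2\cup\{F_1,F_2\},\quad\dots,\quad R_D\cup\{F_{D-1},F_D\}.$$

These bags have at most $t+1$ variables. The formula part has treewidth at most 2, and each tree is attached to it by a single edge. Thus the subgraph on $\mathbf H$ has treewidth at most $t$. For the whole moral graph, add $\mathbf I^+$ to every bag, and attach one further bag for each evidence variable and its parents.

For (2), fix a labeling and let $\mathbf h$ be the corresponding explanation. Put $\Lambda(\mathbf y)=\sum_g\chi_g(\mathbf y)A_g$ and $p_0=D^{-m}2^{-(m+\nu+1)}$. Each factor $\theta_u$ occurs exactly once, so before rounding

$$\Pr(\mathbf h,\mathbf e)=p_0\exp\Big(\tau\rho-\tfrac{\varepsilon^2}{2}\sum_gQ_g\Big)\cdot\mathbb E_{\mathbf y}\,e^{\varepsilon\Lambda(\mathbf y)}.$$

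We have $\mathbb E\Lambda=0$, $\mathbb E\Lambda^2=\sum_gA_g^2$ and $|\Lambda|\le J$. The third derivative of $\xi\mapsto\ln\mathbb Ee^{\xi\Lambda}$ is a third central moment of $\Lambda$ under a reweighted distribution, so its absolute value is at most $(2J)^3$. Taylor's theorem gives

$$\Big|\ln\mathbb Ee^{\varepsilon\Lambda}-\tfrac{\varepsilon^2}{2}\sum_gA_g^2\Big|\le2\varepsilon^3J^3=\frac\tau8.$$

Rounding contributes at most another $\tau/8$. Hence the *score* of the labeling satisfies

$$\ln\frac{\Pr(\mathbf h,\mathbf e)}{p_0}=\tau\rho-\frac{\varepsilon^2}{2}\sum_g(Q_g-A_g^2)+\mathrm{err},\qquad|\mathrm{err}|\le\frac\tau4.\tag{2}$$

By Lemma 3, a labeling that is inconsistent in some group has score at most

$$\tau(T-1)-2\tau T+\tau/4<-\tau.$$

A consistent labeling has a score within $\tau/4$ of $\tau\rho\ge0$. Distinct consistent labelings have distinct integer priorities. The unique maximizer is therefore the consistent labeling of largest priority.

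For (3), note that in a consistent labeling $V_\phi$ is the value of $\phi$ under the corresponding truth assignment.

- If $\phi$ is satisfiable, the largest priority of a consistent labeling is at least $2^\nu$. Then $V_\phi$ is true in $\mathbf h^*$, and the score of $\mathbf h^*$ is at least $\tau(2^\nu-1/4)$.
- If $\phi$ is unsatisfiable, then $V_\phi$ is false in $\mathbf h^*$, and the score of $\mathbf h^*$ is at most $\tau(2^\nu-3/4)$.

Choose $q$ with $\ln(q/p_0)$ strictly between these two values. Since $p_0$ is a power of two and $q/p_0$ needs only $s^{O(1)}$ bits, this fits within the time bound. □

### 3.3. Parameterized complexity

**Theorem 5.** *The decision variant of* MFE *is* W[SAT]*-hard when parameterized by the treewidth of the moral graph. This holds on unanimous instances with binary variables, one relevant variable and no irrelevant variables.*

*Proof.* Let $(\psi,\kappa)$ be an instance of Weighted Satisfiability with $p\ge2$ variables and $1\le\kappa\le p$. Put $k=\lceil\log p\rceil$. Introduce $\kappa$ strings of $k$ Boolean variables, intended to name the true variables of $\psi$.

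Replace each occurrence of the $i$-th variable of $\psi$ by a formula stating that one of the strings names $i$. Conjoin formulas stating that the strings are distinct and are valid names. Add tautologies $x\vee\neg x$ so that every new variable occurs. The resulting formula $\phi$ has polynomial size and $\kappa k$ variables. It is satisfiable exactly when $(\psi,\kappa)$ is a yes-instance.

Apply Lemma 4 with $c=2$, $r=1$ and $t=\kappa+1$, so that $J=1$ and $b=\kappa$. Since $2^k\le2p$, the reduction takes time $2^{O(\kappa)}|\psi|^{O(1)}$. The moral graph has treewidth at most $\kappa+3$. □

Thus an algorithm for Decisive MFE with running time $f(c,t,r)L^{O(1)}$ would imply FPT = W[SAT]. If the algorithm had bounded error, like the sampling algorithm of [11], every problem in W[SAT] would have a bounded-error fixed-parameter algorithm. Since $\mathbf I^-=\varnothing$, the same holds for MAP parameterized by treewidth, cardinality and the number of intermediate variables, a case listed as tractable in [11, Section 3.4].

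Keeping the parameters fixed gives an explicit exponent.

**Theorem 6.** *Fix a power of two $c\ge2$, integers $t\ge3$ and $r\ge1$, and $\eta>0$. Under* SETH*, Decisive* MFE *with these parameters cannot be solved in time*

$$O\big(L^{(c^r-1)(t-1)\log c\,-\,\eta}\big),$$

*even on unanimous instances. Under randomized* SETH*, the same holds for bounded-error algorithms.*

*Proof.* The exponent is $Jb-\eta$, where $Jb\ge2$. We may assume that $\eta\le1$. Take a CNF formula of any fixed clause width with $\nu_0$ variables, and put $k=\lceil\nu_0/(Jb)\rceil$. Pad it with tautologies so that exactly $Jkb$ variables occur.

Lemma 4 produces an instance in time $2^{\nu_0/(Jb)}\nu_0^{O(1)}$, which also bounds its length. Running the supposed algorithm and reading off $V_\phi$ decides satisfiability in time

$$2^{(1-\eta/(Jb))\nu_0}\,\nu_0^{O(1)}.$$

The saving $\eta/(Jb)$ does not depend on the clause width, which contradicts the hypothesis. □

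Asking only for an explanation that resembles the most frugal one does not help.

**Corollary 7.** *Fix $\alpha<1/2$. The running-time lower bounds of Theorems 5 and 6 hold, under the same assumptions, for finding an explanation within Hamming distance $\alpha|\mathbf H|$ of $\mathbf h^*$.*

*Proof.* Let $n_0$ be the number of explanation variables in $\mathcal B_\phi$, and choose an integer $C$ with $\alpha(C+1)<C/2$. Add to $\mathbf H$ a chain of $Cn_0$ deterministic copies of $V_\phi$. This preserves the bounds on treewidth and construction time. In any explanation within the stated distance, the majority of these copies have the value that $V_\phi$ has in $\mathbf h^*$. □

## 4. Upper Bounds

We now show that the exponent in Theorem 6 is nearly optimal. The algorithm replaces the sum over $\mathbf y$ by a weighted geometric mean, which max-product elimination can maximize. In Example 1, equal weights select the correct value, because $\sqrt{0.55\cdot0.05}<0.4$. In general the right weights are unknown. They have $J=K-1$ degrees of freedom, and we bound the number of essentially different choices.

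In this section $c\ge2$, $t\ge0$ and $K\ge2$ are arbitrary.

### 4.1. Counting candidate explanations

Take a graph of treewidth at most $t$ on at most $s$ variables, each with at most $c$ values. Take a sum of terms, each of which is affine in $\lambda\in\mathbb R^J$ and depends only on the values of the variables in one clique. We call the maximum of this sum over all assignments an *$s$-function* of $\lambda$.

Such a function is convex and piecewise affine. Its *pieces* are the affine functions that agree with it on a nonempty open set. A *cell* of a list $f_1,\dots,f_M$ is a nonempty set obtained by choosing one piece of each $f_i$ and requiring it to exceed all other pieces of $f_i$ strictly.

Let $V(s)$ be the largest number of cells of a list of exactly $J$ $s$-functions. Longer lists can be handled by the basis argument familiar from linear programming in fixed dimension [14].

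**Lemma 8.** *A list of $M\ge J$ $s$-functions has at most $\binom MJV(s)$ cells.*

*Proof.* Choose $\zeta>0$ so small that every cell contains a point at which all its defining inequalities have slack at least $\zeta$. For a piece $\ell$ of $f_i$, let $C_{i,\ell}$ be the closed polyhedron on which $\ell$ exceeds every other piece of $f_i$ by at least $\zeta$.

For a cell with pieces $\ell_1,\dots,\ell_M$, let $p$ be the unique point of least Euclidean norm in $\bigcap_iC_{i,\ell_i}$. This point lies in the cell, and hence determines it.

The $M$ polyhedra and the open ball of radius $\|p\|$ about the origin have no common point. By Helly's theorem, some $J+1$ of these convex sets have no common point. The ball must be among them, since the polyhedra all contain $p$. Thus $p$ is the point of least norm in the intersection of $J$ of the polyhedra. It is therefore determined by a choice of $J$ functions and one of their cells. □

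**Lemma 9.** $V(n)\le(2n)^{J((t+1)\log c+3)}$ *for $n\ge1$.*

*Proof.* A 0-function is affine, so $V(0)=1$.

A graph of treewidth at most $t$ with at most $s$ vertices has a set of at most $t+1$ vertices whose removal leaves components of size at most $s/2$ [19]. These components can be combined into three possibly empty parts of size at most $s/2$: while there are four or more parts, merge the two smallest. Every clique lies within the separator together with one part. Hence every $s$-function has the form

$$f=\max_\sigma\,(f_{\sigma,1}+f_{\sigma,2}+f_{\sigma,3}),$$

where $\sigma$ ranges over at most $c^{t+1}$ assignments to the separator, and each $f_{\sigma,a}$ is an $\lfloor s/2\rfloor$-function.

Consider a cell of $J$ $s$-functions. Pick a point in it that avoids the finitely many hyperplanes on which two pieces of one of the smaller functions agree. For each of the $J$ functions, choose a maximizing $\sigma$ at this point.

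The point lies in a cell of the $3J$ smaller functions selected in this way. Each of the original $J$ pieces is the sum of the three corresponding smaller pieces. Indeed, that sum is an affine lower bound on the function, and it is attained at a point near which the function is affine. So the choices of $\sigma$ and the cell of the smaller functions determine the original cell. By Lemma 8,

$$V(s)\le c^{(t+1)J}\binom{3J}{J}V(\lfloor s/2\rfloor)\le(8c^{t+1})^J\,V(\lfloor s/2\rfloor).$$

Starting from $n$, the argument reaches zero after at most $\log(2n)$ steps. □

### 4.2. Computing a vote

**Theorem 10.** *For any $\mathbf i\in\Omega(\mathbf I^-)$, a vote can be computed deterministically in time*

$$c^{O(J(t+1))}\cdot n^{J((t+1)\log c+4)}\cdot L^{O(1)},$$

*where the implied constants are absolute.*

*Proof.* Substitute $\mathbf i$ and $\mathbf e$ into the tables, and write $Z(\mathbf h)=\Pr(\mathbf h,\mathbf i,\mathbf e)$.

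*Passing to logarithms.* The product of all denominators in the input is at most $2^L$. Distinct values of $Z$ therefore differ by at least $2^{-L}$. Replace each table entry, including the zero entries, by a number $e^a$ within distance $2^{-L}/(4Kn)$ of it. Here $a\le0$ is a dyadic rational of polynomial length, computable in polynomial time.

All factors lie in $[0,1]$, so the resulting objective $Z'$ differs from $Z$ by at most $2^{-L}/4$. Every maximizer of $Z'$ thus maximizes $Z$. We have

$$Z'(\mathbf h)=\sum_{y=0}^{J}e^{a_y(\mathbf h)},$$

where $y$ numbers the joint values of $\mathbf I^+$, and each $a_y$ is a sum of terms on cliques of the moral graph on $\mathbf H$.

*The optimum is a piece.* For $\lambda\in\mathbb R^J$, put $\lambda_0=1-\sum_{y\ge1}\lambda_y$ and define

$$\ell_{\mathbf h}(\lambda)=\sum_{y=0}^J\lambda_ya_y(\mathbf h),\qquad f(\lambda)=\max_{\mathbf h}\ell_{\mathbf h}(\lambda).$$

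The function $\ell_{\mathbf h}$ determines all $a_y(\mathbf h)$, and hence $Z'(\mathbf h)$.

Let $\mathbf h^*$ maximize $Z'$, and take $\lambda_y=e^{a_y(\mathbf h^*)}/Z'(\mathbf h^*)>0$. Suppose that $\ell_{\mathbf h}\ne\ell_{\mathbf h^*}$. Since $e^x>1+x$ for $x\ne0$,

$$1\ge\frac{Z'(\mathbf h)}{Z'(\mathbf h^*)}=\sum_y\lambda_ye^{a_y(\mathbf h)-a_y(\mathbf h^*)}>1+\ell_{\mathbf h}(\lambda)-\ell_{\mathbf h^*}(\lambda).$$

So $\ell_{\mathbf h^*}$ agrees with $f$ near this $\lambda$, and is a piece of $f$. It suffices to list one explanation for each piece of $f$, evaluate $Z$ exactly on each, and return the best.

*Listing the pieces.* An elimination order of width $t$ can be found in time $O(n^{t+2})$ [1]. Max-sum elimination along this order computes $f$ by a circuit of additions and maxima with $M=O(nc^{t+1})$ gates. Its inputs are affine in $\lambda$, and each gate computes an $n$-function. By Lemmas 8 and 9, the list of all gates has at most

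$$M^JV(n)\le c^{O(J(t+1))}\,n^{J((t+1)\log c+4)}$$

cells. (If $M<J$, repeat a gate to obtain the bound $V(n)$.)

The closures of these cells form the common refinement of the polyhedral subdivisions defined by the individual gates. They meet face to face and cover $\mathbb R^J$, so they are connected through shared facets. We traverse them by breadth-first search, representing a cell by its piece $\ell_g$ at each gate $g$. These pieces have coefficients of polynomial length.

By induction over the circuit, the closure of a cell is described by the inequalities $\ell_g\ge\ell_u$, for all maximum gates $g$ and their inputs $u$. Linear programming identifies its facets. For each facet, it gives a point $p$ in the relative interior and an outward normal $v$. To obtain the neighboring cell, evaluate the circuit at

$$p+\zeta v+\zeta^2e_1+\dots+\zeta^{J+1}e_J,$$

where $e_1,\dots,e_J$ are the unit vectors and $\zeta>0$ is infinitesimal. Comparisons are then lexicographic, and distinct affine functions never tie. The same evaluation with $p=v=0$ gives an initial cell.

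In each cell, tracing back the maxima gives an explanation for the piece of $f$ on that cell. Every piece of $f$ occurs in some cell. The work per cell is polynomial in $M$, $K$ and $L$, which gives the stated bound. □

One uniformly sampled vote solves Decisive MFE with probability at least $2/3$, and a majority of repeated votes reduces the error exponentially. On unanimous instances no randomness is needed. Theorem 10 thus proves the qualitative assertion in [11] that decisive instances take randomized polynomial time when $c$, $t$ and $r$ are constant. By Theorem 6, under randomized SETH the degree of that polynomial must depend on all three.

### 4.3. Discussion

In the networks of Section 3, the winning explanation is only slightly more probable than its competitors. Decisiveness does not exclude this, because it measures how many votes agree and ignores how narrowly each is won. A lower bound on this margin restores fixed-parameter tractability. The argument is a discretized form of the standard variational bound on a sum; see, e.g., [13].

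**Proposition 11.** *For $\eta>0$, an explanation that maximizes $\Pr(\mathbf h,\mathbf i,\mathbf e)$ up to a factor $1+\eta$ can be found with $(\lceil K^2/\eta\rceil+1)^{K-1}$ runs of max-product elimination at treewidth $t$.*

*Proof.* Put $G=\lceil K^2/\eta\rceil$, $Z_y(\mathbf h)=\Pr(\mathbf h,y,\mathbf i,\mathbf e)$ and $Z=\sum_yZ_y$. For each distribution $\lambda$ on $\Omega(\mathbf I^+)$ whose entries are multiples of $1/G$, use elimination to find a maximizer $\mathbf h_\lambda$ of $\prod_yZ_y(\mathbf h)^{G\lambda_y}$. Products range over the $y$ with $\lambda_y>0$. Return the candidate with the largest $Z$.

Let $\mathbf h^*$ be optimal. We may assume $Z(\mathbf h^*)>0$, and put $\lambda_y^*=Z_y(\mathbf h^*)/Z(\mathbf h^*)$. Round all coordinates except a largest one down to multiples of $1/G$, and give the remainder to that largest one. It was at least $1/K$ and gains at most $K/G$. The resulting distribution thus satisfies $\lambda_y\le(1+\eta)\lambda_y^*$ for all $y$. The weighted arithmetic-geometric mean inequality gives

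$$Z(\mathbf h_\lambda)\ge\prod_y\Big(\frac{Z_y(\mathbf h_\lambda)}{\lambda_y}\Big)^{\lambda_y}\ge\prod_y\Big(\frac{Z_y(\mathbf h^*)}{\lambda_y}\Big)^{\lambda_y}\ge\frac{Z(\mathbf h^*)}{1+\eta}.\qquad\square$$

Suppose that in two thirds of the votes, the same explanation beats every competitor by a factor greater than $1+\eta$. Proposition 11 computes these votes exactly. Sampling then gives a bounded-error fixed-parameter algorithm in $c$, $t$, $r$ and $1/\eta$. By Theorem 5, the last parameter cannot be dropped unless W[SAT] has bounded-error fixed-parameter algorithms.

## 5. Conclusion

A single binary relevant variable can enforce agreement between distant parts of a network. This makes MFE W[SAT]-hard in the treewidth even when the vote is unanimous. For binary networks with $r\ge1$ relevant variables and treewidth $t\ge3$ on the explanation variables, the best exponent for computing a vote lies between $(2^r-1)(t-1)$ and $(2^r-1)(t+5)+O(1)$, assuming SETH for the lower bound. Only the additive constants remain to be determined.

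These are worst-case results. Our networks use finely tuned probabilities and relevant variables with many children, and Proposition 11 shows that small margins are essential to their hardness. It would be useful to measure such margins in networks from applications, alongside relevance and decisiveness. We also leave open whether the problem in Theorem 5 belongs to W[SAT].
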